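# The Moving Target Polyak Stepsize Converges at Rate $O(1/t^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

MOTAPS, introduced by Gower, Defazio and Rabbat, is a stochastic Polyak method that stores one scalar per data point and does not need interpolation. Its known rate of convergence to the solution is $O(1/t)$, under a strong star-convexity hypothesis on an auxiliary objective. We replace that hypothesis by standard assumptions on the losses and improve the rate to $O(1/t^2)$. With the original updates, this holds on an event of arbitrarily high probability for smooth, possibly nonconvex, losses whose average satisfies the Polyak–Łojasiewicz inequality. If negative stepsizes are set to zero, it holds in expectation, from any starting point, for smooth convex losses with a strongly convex average. On a two-point quadratic, no stepsize rule that avoids the exact Newton step has a better exponent, and the idealized Polyak method, which is given the optimal losses, is no faster than $1/t$. The proofs rest on showing that MOTAPS follows a preconditioned full-gradient method up to second-order errors.

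## 1 Introduction

We study the finite sum

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f^*:=f(w^*),\tag{1}$$

when the losses need not share a minimizer. The stochastic Polyak method samples an index $i$ and moves along $-\nabla f_i(w)$ with stepsize $(f_i(w)-f_i(w^*))/\|\nabla f_i(w)\|^2$. Without interpolation the numbers $f_i(w^*)$ are unknown. MOTAPS [GDR21] learns estimates $\alpha_i$ of them, together with a target $\tau$ for their average. A dampening parameter $\lambda$ pulls the target down.

The analysis in [GDR21] treats MOTAPS as online SGD on an auxiliary function $h_t$. If $h_t$ is strongly star-convex along the iterates, the squared error falls to a level proportional to $\lambda$ (Corollary 5.12 there), and decreasing stepsizes give $O(1/t)$ (Theorem 5.14 there). That paper gives no condition on the losses that guarantees this hypothesis, and its rate is that of SGD.

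We show that the method is faster than this. The total stepsize spent on the $i$th loss equals the change in $\alpha_i$ plus a quantity that is the same for all $i$. So once the $\alpha_i$ settle, every loss receives nearly the same total weight, however often it was sampled. This cancels the sampling noise to first order.

### 1.1 Contributions

**A full-gradient viewpoint.** We attach to each iterate a nearby point that performs preconditioned gradient descent on $f$, with errors that are quadratic in the residuals (Lemma 2.2). The sampling law may be nonuniform, unknown and dependent on the past.

**Faster rates from assumptions on the losses.** Theorem 3.3 gives $O(1/t^2)$ for the original updates with decreasing dampening, and also covers star-convex and nonconvex problems. Theorem 3.4 gives the global bound $\mathbb E\|w^t-w^*\|^2=O(\lambda_t^2)$ for MOTAPS$_+$, the variant with nonnegative stepsizes. Thus the error level improves from order $\lambda$ to $\lambda^2$, and the rate from $1/t$ to $1/t^2$. A schedule that uses no problem constant gives $O(\log^2t/t^2)$.

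**Matching lower bounds.** Section 4 shows that the orders $\lambda^2$ and $1/t^2$ are tight. It also shows that learning the values $f_i(w^*)$ can be strictly faster than using their exact values in the Polyak stepsize.

Our constants do not depend on the dimension. They do depend on $n$, and we do not optimize them. The improvement is in the dependence on $t$ and $\lambda$.

### 1.2 Related Work

The table lists guarantees for Polyak steps along the sampled gradient, on smooth strongly convex problems without interpolation.

| Method | Requires | Error |
|---|---|---|
| SPS$_{\max}$ [LVLL21] | $\inf f_i$ | need not vanish |
| DecSPS [OLL22], AdaSPS [JS23] | lower bounds on the $f_i$ | $O(1/\sqrt t)$ |
| Idealized SPS$_+$ [GGS23, G+25] | every $f_i(w^*)$ | $O(1/t)$ |
| MOTAPS [GDR21] | hypothesis on $h_t$, tuned schedule | $O(1/t)$ |
| MOTAPS$_+$, Corollary 3.5 | lower bounds on the $f_i$ | $O(\log^2t/t^2)$ |
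| MOTAPS$_+$, Corollary 3.5 | the same, and one large enough constant | $O(1/t^2)$ |

To our knowledge, $O(1/t)$ was the best previous rate for such methods. The closest follow-up to [GDR21] is FUVAL [GGS23], which also learns the $f_i(w^*)$. Its authors report that their analysis shows no advantage over SGD. We borrow the positive part in MOTAPS$_+$ from their work. More recently, [OD25] proved nonconvergence results for underestimated targets, and [ZSG26] proved almost sure convergence of diminishing Polyak steps with momentum.

The exponent $2$ is known for cyclic and reshuffled gradient methods [GOP19, MKR20, N+21], which balance the losses by controlling their order. MOTAPS has no such control. Methods that store gradients or compute full gradients, such as SVRG [JZ13], converge linearly, and we do not improve on them. AdaSVRPS [JS23] combines full gradients with a Polyak stepsize and has complexity $\tilde O(n+1/\epsilon)$ on bounded convex problems.

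Several of our tools are borrowed. The Newton–Raphson reading of Polyak steps comes from [GDR21, YLG22], and the contraction of the residual follows the randomized Kaczmarz argument [SV09]. Combining objective steps with random Polyak feasibility steps goes back to [Ned11]. Tracking a corrected iterate is the idea of perturbed iterate analysis [M+17], and reducing a process to a manifold of fixed points appears in [Kat91]. We also use exponential drift bounds in the manner of [Haj82].

## 2 Moving Target Polyak Steps

Write $\bar\alpha=\frac1n\sum_i\alpha_i$ and $x_+=\max\{x,0\}$. The updates below are those of [GDR21], with a deterministic dampening schedule $\lambda_t$ in place of a constant.

**Algorithm 1 (MOTAPS and MOTAPS$_+$).** Choose $\gamma,\gamma_\tau\in(0,1]$ with $\gamma+\gamma_\tau<2$, a schedule $\lambda_t\in(0,\frac12]$, and $w^0,\alpha^0,\tau^0$. At time $t$, sample $i=i_t\in\{1,\dots,n+1\}$.

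- *Data step* ($i\le n$). Let $\eta_t=\gamma\dfrac{f_i(w^t)-\alpha_i^t}{\|\nabla f_i(w^t)\|^2+1}$. In MOTAPS$_+$, replace $\eta_t$ by $(\eta_t)_+$. Set
$$w^{t+1}=w^t-\eta_t\nabla f_i(w^t),\qquad \alpha_i^{t+1}=\alpha_i^t+\eta_t.$$
- *Target step* ($i=n+1$). Set
$$\alpha_j^{t+1}=\alpha_j^t+\gamma(\tau^t-\bar\alpha^t)\ \text{ for all }j,\qquad \tau^{t+1}=(1-\gamma_\tau)\tau^t+\gamma_\tau\frac{(1-\lambda_t)n}{\lambda_t+(1-\lambda_t)n}\bar\alpha^t.$$

All other variables are unchanged. The defaults $\gamma=0.9$ and $\gamma_\tau=0.1$ of [GDR21] are allowed.

We write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$, and assume the following throughout.

**Assumption 2.1.** Each $f_i$ is nonnegative with an $L$-Lipschitz gradient, and $f^*>0$. Given the past, each of the $n+1$ indices has probability at least $p>0$.

The sign conditions can be arranged by adding a constant to losses with a known lower bound. We will use the standard consequences $\|\nabla f_i\|^2\le2Lf_i$ and $\|\nabla f\|^2\le2L(f-f^*)$.

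### 2.1 The projection viewpoint

Let $m=n\gamma/\gamma_\tau$, $y=(\alpha,\sqrt m\,\tau)$ and $z=(w,y)$. Define

$$\Phi(w)=\big(f_1(w),\dots,f_n(w),\sqrt m f(w)\big),\qquad z^*=(w^*,\Phi(w^*)).$$

The Jacobian $J(w)$ of $\Phi$ is $\kappa$-Lipschitz with $\kappa=L\sqrt{n+m}$. The graph of $\Phi$ is the set where the following residuals $u_i$ vanish. We list them with their gradients $a_i$ in $z$:

$$\begin{aligned}u_i&=f_i(w)-\alpha_i,& a_i&=(\nabla f_i(w),-\mathbf e_i,0)\qquad(i\le n),\\ u_{n+1}&=\bar\alpha-\tau,& a_{n+1}&=(0,\mathbf 1/n,-1/\sqrt m).\end{aligned}$$

When discussing one step we drop $t$ and mark the next iterate by a superscript $+$. Since $\|a_{n+1}\|^2=(\gamma+\gamma_\tau)/(n\gamma)$, substitution shows that every step has the form

$$z^+=z+\Delta-1_{\{i=n+1\}}\frac{\nu}{\sqrt m}\,\mathbf e,\qquad \Delta=-\omega_i\frac{u_i}{\|a_i\|^2}a_i.\tag{2}$$

Here $\mathbf e$ is the last coordinate vector and $\omega_{n+1}=\gamma+\gamma_\tau$. For $i\le n$ we have $\omega_i=\gamma$, except that MOTAPS$_+$ uses $\omega_i=0$ when $u_i<0$. Finally,

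$$\nu=s\bar\alpha,\qquad s=\frac{n\gamma\lambda}{\lambda+(1-\lambda)n}\in[\gamma\lambda,\,2\gamma\lambda].$$

So each step is a relaxed projection onto one linearized equation, and a target step also shifts $\tau$ by $-\nu/m$.

### 2.2 The full-gradient viewpoint

Linearizing all $n+1$ equations at $w$ gives the affine space

$$T_w=\{(w+x,\ \Phi(w)+J(w)x):x\in\mathbb R^d\}.$$

Let $\hat z=(\hat w,\hat\alpha,\sqrt m\,\hat\tau)$ be the projection of $z$ onto $T_w$. This is the result of a full Newton–Raphson step, and it is used only in the analysis. Put $N=z-\hat z$ and $\rho=\|N\|$.

Each $a_i$ is normal to $T_w$, and $\langle a_i,N\rangle=u_i$. Hence

$$\|N+\Delta\|^2=\rho^2-q_i,\qquad q_i:=\omega_i(2-\omega_i)\frac{u_i^2}{\|a_i\|^2}.\tag{3}$$

Since $(w,\Phi(w))\in T_w$ and $f(w)-\tau=\frac1n\sum_{j\le n}u_j+u_{n+1}$, we also have

$$\frac{|u_i|}{\|a_i\|}\le\rho\le\|\Phi(w)-y\|\le\sqrt{n+4m}\,\max_j|u_j|.\tag{4}$$

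**Lemma 2.2 (Hidden gradient step).** For both methods:

1. A data step satisfies $\|\hat z^+-\hat z\|\le3\kappa\rho^2$ and $\rho^+\le\sqrt{\rho^2-q_i}+3\kappa\rho\sqrt{q_i}$.
2. A target step satisfies
$$\hat w^+=\hat w-\nu P\,\nabla f(w),\qquad P:=\big(I+J(w)^\top J(w)\big)^{-1}.$$
With $\tilde\tau:=\tau+\gamma_\tau u_{n+1}$, it also satisfies
$$\rho^+\le\sqrt{\rho^2-q_{n+1}}+\frac{|\nu|}{\sqrt m},\qquad(\rho^+)^2\le\rho^2-2\nu(\tilde\tau-\hat\tau)+\frac{\nu^2}m.$$

Thus data steps move $\hat w$ only at second order. Target steps, which touch no data, move it along the preconditioned full gradient. Proofs omitted from the main text are in Appendix B.

## 3 Convergence Theory

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,L,f^*,p,\gamma,\gamma_\tau$ and on any further quantities named in the statement. Let $\Lambda_t=\sum_{k<t}\lambda_k$.

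**Definition 3.1.** A schedule is *$\delta$-slow* if $\lambda_0\le\delta$ and $0\le1/\lambda_{t+1}-1/\lambda_t\le\delta$ for all $t$.

Examples are constants $\lambda\le\delta$, and $\lambda_t=\ell/(t+t_0)$ with $\ell\ge1/\delta$ and $t_0\ge\ell/\delta$.

A function $\phi$ is *$\mu$-strongly star-convex* around $w^*$ if, for all $w$,

$$\phi(w^*)\ge\phi(w)+\langle\nabla\phi(w),w^*-w\rangle+\tfrac\mu2\|w-w^*\|^2.$$

It is *star-convex* around $w^*$ if this holds with $\mu=0$.

### 3.1 General Convergence Theory

**Theorem 3.2 (Descent).** Fix $H>0$. If $f(w^t)\le H$, $f^*/2\le\bar\alpha^t\le H$ and $\lambda_t\le1/(2LH)$, then both methods satisfy

$$\mathbb E_tf(\hat w^{t+1})\le f(\hat w^t)-c\lambda_t\|\nabla f(\hat w^t)\|^2+C\Big(\frac{\rho_t^4}{\lambda_t}+\lambda_t^3\Big),$$

where $c,C$ may depend on $H$.

For SGD with stepsize $\lambda_t$, the corresponding error term has order $\lambda_t^2$. We will show that $\rho_t$ has order $\lambda_t$, so here the error has order $\lambda_t^3$.

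### 3.2 Convergence of MOTAPS

The first result needs no convexity of the individual losses.

**Theorem 3.3.** Start MOTAPS from any $w^0$, with $\alpha_i^0=f_i(w^0)$ and $\tau^0=f(w^0)$. There are constants $\delta,c,C$, which may depend on $f(w^0)$ and on $R$ or $\mu$ below, with the following property. For every $\delta$-slow schedule there are events $\Omega_0\supseteq\Omega_1\supseteq\cdots$ with

$$\mathbb P(\Omega_t)\ge1-C\sum_{k<t}\lambda_k^3$$

such that:

1. Without further assumptions,
$$\mathbb E\Big[1_{\Omega_t}\sum_{k<t}\lambda_k\|\nabla f(w^k)\|^2\Big]\le C\Big(1+\sum_{k<t}\lambda_k^3\Big).$$
2. If $f$ is star-convex around $w^*$, the set $\{f\le f(w^0)+1\}$ lies within distance $R$ of $w^*$, and $\lambda_t=(t+t_0)^{-1/2}$ with $t_0\ge\delta^{-2}$, then
$$\mathbb E\big[1_{\Omega_t}(f(w^t)-f^*)\big]\le C(\lambda_t+t_0\lambda_t^2).$$
3. If $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $\mu>0$, then
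$$\mathbb E\big[1_{\Omega_t}(f(w^t)-f^*)\big]\le C\lambda_t^2\big(1+\lambda_0^{-2}\exp(-c\Lambda_t)\big).$$

With $\lambda_t=\ell/(t+t_0)$, part 3 gives $O(1/t^2)$ on the single event $\bigcap_t\Omega_t$. This event has probability at least $1-C\ell^3/t_0^2$, which tends to one as $t_0$ grows. With $\lambda_t=(\zeta/T)^{1/3}$, part 1 bounds the average squared gradient over $T$ steps by $O(T^{-2/3})$, on an event of probability at least $1-C\zeta$.

### 3.3 Convergence of MOTAPS$_+$

Theorem 3.3 needs the initial loss values and excludes an event of small probability. For star-convex losses, the positive part removes both restrictions.

**Theorem 3.4.** Let each $f_i$ be star-convex around $w^*$, and let $f$ be $\mu$-strongly star-convex around $w^*$ with $\mu>0$. There are constants $\delta,C$, which may depend on $\mu$, such that for every $z^0$ and every $\delta$-slow schedule, MOTAPS$_+$ satisfies

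$$\boxed{\ \mathbb E\|z^t-z^*\|^2\le C\lambda_t^2\qquad\text{whenever}\qquad\Lambda_t\ge C\Big(\|z^0-z^*\|^2+\log\frac1{\lambda_0}\Big).\ }$$

By smoothness, $\mathbb Ef(w^t)-f^*$ obeys a bound of the same order. The hypotheses hold whenever the $f_i$ are convex and $f$ is strongly convex.

**Corollary 3.5.** Under the hypotheses of Theorem 3.4, from any starting point:

1. A suitable constant $\lambda$ of order $\sqrt\epsilon$ gives $\mathbb E\|z^t-z^*\|^2\le\epsilon$ after $O(\epsilon^{-1/2}\log(1/\epsilon))$ steps.
2. If $\lambda_t=\min\{\frac12,\frac{\ell}{t+1}\}$ with $\ell\ge1/\delta$, then $\mathbb E\|z^t-z^*\|^2=O(1/t^2)$.
3. If $\lambda_t\downarrow0$ and $t\lambda_t\uparrow\infty$, however slowly, then $\mathbb E\|z^t-z^*\|^2=O(\lambda_t^2)$. In particular, $\lambda_t=\frac{\log(t+3)}{t+3}$ gives $O(\log^2t/t^2)$ with no tuning.

*Proof.* Part 1 is immediate. In part 3, monotonicity of $t\lambda_t$ gives $1/\lambda_{t+1}-1/\lambda_t\le1/(t\lambda_t)\to0$. So in parts 2 and 3 the schedule is $\delta$-slow from some time $t_0$ on, and $\Lambda_t\to\infty$. Apply Theorem 3.4 from time $t_0$, conditionally on each of the finitely many histories. ∎

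**Remark 3.6 (The earlier hypothesis).** The auxiliary function of [GDR21] is $\frac{\lambda\tau^2}{2(n+1)}$ plus a weighted sum of the $u_i^2$. At $z=(w,\Phi(w))$ all residuals vanish, so

$$h_t(z^*)-h_t(z)-\langle\nabla h_t(z),z^*-z\rangle=\frac{\lambda(f(w)-f^*)^2}{2(n+1)}\le\frac{\lambda L^2}{8(n+1)}\|w-w^*\|^4.$$

For smooth losses, strong star-convexity of $h_t$ therefore fails in every neighborhood of $z^*$, and our results cannot be obtained by verifying it there.

Such a point $z$ is also fixed by the iteration when $\lambda=0$. By continuity in $\lambda$, no bound $\theta^t\|z^0-z^*\|^2+C\lambda$ with $\theta<1$ and $C$ independent of $\lambda$ can hold for all starting points. So the contraction must slow down as $\lambda\to0$, as it does in our theorems.

## 4 Lower Bounds

The order $\lambda_t^2$ in Theorem 3.4 is tight on every problem. A target step changes $\sum_i\alpha_i+m\tau$ by exactly $-\nu$, so it moves $z$ by at least $|\nu|/\sqrt{n+m}$. Either $\bar\alpha\ge f^*/2$, in which case $\nu\ge c\lambda$, or $\|z-z^*\|\ge f^*/2$. Hence

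$$\mathbb E\|z^t-z^*\|^2+\mathbb E\|z^{t+1}-z^*\|^2\ge c\lambda_t^2.$$

The next result compares with other stepsize rules. Lower bounds like its first part are known for cyclic methods with prescribed stepsizes [GOP19].

**Proposition 4.1.** On $\mathbb R^2$ let $f_1(w)=\frac\mu2\|w-\mathbf e_1\|^2$ and $f_2(w)=\frac\mu2\|w+\mathbf e_1\|^2$, so that $w^*=0$. Let $w^0=(0,\frac12)$ and $w^{t+1}=w^t-\eta_t\nabla f_{i_t}(w^t)$.

1. For arbitrary random indices and real stepsizes, let $\pi$ be the probability that no $\eta_t$ equals the exact Newton stepsize $1/\mu$. Then
$$\limsup_{t\to\infty}t^2\,\mathbb E\|w^t\|^2\ge(\pi/32)^2.$$
2. For the idealized stepsize $\eta_t=(f_{i_t}(w^t)-f_{i_t}(w^*))_+/\|\nabla f_{i_t}(w^t)\|^2$ and any indices,
$$\|w^t\|^2\ge\frac1{4+12t}.$$

Corollary 3.5 applies to this example. So the gap between MOTAPS$_+$ and the idealized method is a property of the methods themselves.

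## References

- [Chu54] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.
- [GDR21] R. M. Gower, A. Defazio, M. Rabbat. Stochastic Polyak stepsize with a moving target. arXiv:2106.11851.
- [GGS23] G. Garrigos, R. M. Gower, F. Schaipp. Function value learning: adaptive learning rates based on the Polyak stepsize and function splitting in ERM. arXiv:2307.14528.
- [G+25] R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898.
- [GOP19] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Convergence rate of incremental gradient and incremental Newton methods. *SIAM J. Optim.*, 2019.
- [Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- [JS23] X. Jiang, S. U. Stich. Adaptive SGD with Polyak stepsize and line-search: robust convergence and variance reduction. arXiv:2308.06058.
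- [JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- [Kat91] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- [LVLL21] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. *AISTATS*, 2021.
- [M+17] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
- [MKR20] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
- [Ned11] A. Nedić. Random algorithms for convex minimization problems. *Math. Program.*, 2011.
- [N+21] L. M. Nguyen et al. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.
- [OD25] F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219.
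- [OLL22] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. arXiv:2205.04583.
- [SV09] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- [YLG22] R. Yuan, A. Lazaric, R. M. Gower. Sketched Newton–Raphson. *SIAM J. Optim.*, 2022.
- [ZSG26] J. Zhang, Q. Shi, Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668.

# Appendix

Appendix A contains two elementary lemmas, the first a variant of Chung's lemma [Chu54]. Appendix B contains the remaining proofs.

## A Auxiliary Lemmas

**Lemma A.1.** Let $a\in(0,1]$, $b\ge0$ and $j\ge1$, and let the schedule be $\delta$-slow with $\delta\le a/(4j)$. Suppose $x_t\ge0$ and $x_{t+1}\le(1-a\lambda_t)x_t+b\lambda_t^{j+1}$ for $t\ge k$. Then for $t\ge k$,

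$$\frac{x_t}{\lambda_t^j}\le\frac{4b}a+\frac{x_k}{\lambda_k^j}\exp\Big(-\frac a2(\Lambda_t-\Lambda_k)\Big).$$

*Proof.* We have $(\lambda_t/\lambda_{t+1})^j\le(1+\delta\lambda_t)^j\le1+a\lambda_t/2$. So $X_t=x_t/\lambda_t^j$ satisfies $X_{t+1}\le(1-a\lambda_t/2)X_t+2b\lambda_t$. Subtract $4b/a$ from both sides and iterate. ∎

**Lemma A.2.** Let $0\le a\le p/6$. If $\xi\le a$ surely and $\xi\le-6a/p$ with probability at least $p$, then $\mathbb E\exp(\xi)\le1-a$.

*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Hence $\mathbb E\exp(\xi)\le(1-p)(1+2a)+p(1-3a/p)\le1-a$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 2.2

*Data step.* Let $A=[J(w),-I]$, and let $A_1$ be the same matrix at $w^+$. Then $N=A^\dagger(\Phi(w)-y)$. Both pseudoinverses have norm at most one, and $\|A-A_1\|\le\kappa\|\Delta\|$.

Put $\tilde N=N+\Delta$. This vector is normal to $T_w$, so $\tilde N=A^\top x$ with $\|x\|\le\|\tilde N\|\le\rho$. By Taylor's theorem, $\Phi(w^+)-y^+=A\tilde N+r$ with $\|r\|\le\frac\kappa2\|\Delta\|^2$. Since $(I-A_1^\dagger A_1)A_1^\top=0$,

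$$N^+-\tilde N=-(I-A_1^\dagger A_1)(A-A_1)^\top x+A_1^\dagger(A-A_1)\tilde N+A_1^\dagger r.$$

Because $\omega_i\le1$, we have $\|\Delta\|^2\le q_i\le\rho^2$. Thus

$$\|N^+-\tilde N\|\le2\kappa\rho\|\Delta\|+\tfrac\kappa2\|\Delta\|^2\le3\kappa\rho\sqrt{q_i}.$$

Both claims follow from (3) and the identity $\hat z^+-\hat z=\tilde N-N^+$.

*Target step.* Here $w$, and hence $T_w$, is unchanged. Least squares gives $\hat w=w+PJ^\top(y-\Phi(w))$. The displacement $\Delta$ is normal to $T_w$ and does not move $\hat z$. The last row of $J$ is $\sqrt m\,\nabla f(w)^\top$, so the remaining term in (2) moves $\hat w$ by $-\nu P\nabla f(w)$.

Let $\Pi$ be the orthogonal projector onto the normal space of $T_w$. Then $N^+=N+\Delta-\frac\nu{\sqrt m}\Pi\mathbf e$, and

$$\langle N+\Delta,\Pi\mathbf e\rangle=\langle N+\Delta,\mathbf e\rangle=\sqrt m(\tilde\tau-\hat\tau).$$

The two bounds on $\rho^+$ follow from (3), by the triangle inequality and by expanding the square. ∎

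### B.2 Proof of Theorem 3.2

Let $g=\|\nabla f(\hat w)\|$. For a data step, smoothness and Lemma 2.2 give

$$f(\hat w^+)\le f(\hat w)+3\kappa g\rho^2+\tfrac92L\kappa^2\rho^4.$$

For a target step we have $\gamma f^*\lambda/2\le\nu\le2H\lambda\le1/L$. Also $\chi^{-1}I\preceq P\preceq I$ with $\chi=1+2L(n+m)H$. Write $\|x\|_P^2=\langle x,Px\rangle$. By smoothness,

$$\begin{aligned}f(\hat w^+)-f(\hat w)&\le-\nu\langle\nabla f(\hat w),P\nabla f(w)\rangle+\tfrac\nu2\|\nabla f(w)\|_P^2\\&=-\tfrac\nu2\|\nabla f(\hat w)\|_P^2+\tfrac\nu2\|\nabla f(w)-\nabla f(\hat w)\|_P^2.\end{aligned}$$

Since $\|w-\hat w\|\le\rho$, every step satisfies

$$f(\hat w^+)\le f(\hat w)-b\,1_{\{i=n+1\}}+\varepsilon,\tag{5}$$

where

$$b=\frac{\gamma f^*\lambda}{4\chi}g^2,\qquad\varepsilon=3\kappa g\rho^2+\tfrac92L\kappa^2\rho^4+HL^2\lambda\rho^2.$$

Both quantities are determined by the past. Young's inequality gives

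$$2\varepsilon\le pb+C(\rho^4/\lambda+\lambda^3).\tag{6}$$

Take the conditional expectation of (5) and use (6). ∎

### B.3 Proof of Theorem 3.3

For a constant $\bar\rho\in(0,1]$ chosen below, let

$$\sigma=\inf\{t:\ f(\hat w^t)>f(w^0)+1\ \text{ or }\ \rho_t>\bar\rho\},\qquad\Omega_t=\{t<\sigma\}.$$

The initialization gives $\rho_0=0$ and $\hat w^0=w^0$. Smoothness gives

$$f(w)-f^*\le2(f(\hat w)-f^*)+L\rho^2.\tag{7}$$

So on $\Omega_t$ we have $f(w^t)\le H_0:=2f(w^0)+2+L$, and hence $\|a_i\|\le C$. By (4), $|\bar\alpha^t-f(w^t)|\le C\bar\rho$, which is at most $f^*/2$ for small $\bar\rho$. Therefore Theorem 3.2 applies on $\Omega_t$ with $H=2H_0$, once $\delta$ is small.

**Step 1: the residual.** On $\Omega_t$, (3) and (4) give $\sum_iq_i\ge c\rho_t^2$. So for a constant $\theta\in(0,\frac12)$ independent of $\bar\rho$,

$$\mathbb E_t\big[(\rho_t^2-q_{i_t})^2\big]\le\rho_t^2\Big(\rho_t^2-p\sum_iq_i\Big)\le(1-2\theta)^4\rho_t^4.$$

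Fix $\bar\rho$ so that also $3\kappa\bar\rho\le\theta$. Lemma 2.2 then gives, on $\Omega_t$,

$$\rho_{t+1}\le\sqrt{\rho_t^2-q_{i_t}}+\theta\rho_t+C\lambda_t.$$

Let $x_t=\big(\mathbb E[\rho_t^41_{\{t\le\sigma\}}]\big)^{1/4}$. By Minkowski's inequality, $x_{t+1}\le(1-\theta)x_t+C\lambda_t$. For small $\delta$ we have $\lambda_t/\lambda_{t+1}\le1+\theta/2$, so

$$\frac{x_{t+1}}{\lambda_{t+1}}\le\Big(1-\frac\theta2\Big)\frac{x_t}{\lambda_t}+C.$$

Since $x_0=0$, we obtain

$$\mathbb E[\rho_t^41_{\{t\le\sigma\}}]\le C\lambda_t^4.\tag{8}$$

**Step 2: the probability of stopping.** By (8) and Markov's inequality,

$$\mathbb P(\sigma\le t,\ \rho_\sigma>\bar\rho)\le C\sum_{k=1}^t\lambda_k^4\le C\sum_{k<t}\lambda_k^3.$$

Let $D_t=(f(\hat w^t)-f(w^0))_+$, which is at most one on $\Omega_t$. For $x,b\ge0$ we have $(x-b)_+^2\le x^2-x\min\{b,x\}$. Applying this to (5) with $x=D_t+\varepsilon\ge D_t$ gives, on $\Omega_t$,

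$$\mathbb E_tD_{t+1}^2-D_t^2\le2D_t\varepsilon+\varepsilon^2-pD_t\min\{b,D_t\}.$$

If $b\le D_t$, the right side equals $D_t(2\varepsilon-pb)+\varepsilon^2$. Otherwise it is at most $(1+1/p)\varepsilon^2$. On $\Omega_t$ we have $\varepsilon\le C\rho_t^2$, so by (6) both expressions are at most $C(\rho_t^4/\lambda_t+\lambda_t^3)$.

Summing and using (8) gives $\mathbb ED_{\min\{t,\sigma\}}^2\le C\sum_{k<t}\lambda_k^3$. By Markov's inequality this also bounds $\mathbb P(\sigma\le t,\ D_\sigma>1)$. The claim on $\mathbb P(\Omega_t)$ follows.

**Step 3: the rates.** Let $r_t=\mathbb E[1_{\Omega_t}(f(\hat w^t)-f^*)]$. Theorem 3.2 and (8) give

$$r_{t+1}\le r_t-c\lambda_t\,\mathbb E\big[1_{\Omega_t}\|\nabla f(\hat w^t)\|^2\big]+C\lambda_t^3.\tag{9}$$

For part 1, sum (9), then use $\|\nabla f(w)\|^2\le2\|\nabla f(\hat w)\|^2+2L^2\rho^2$ and (8).

For part 2, star-convexity gives $f(\hat w^t)-f^*\le R\|\nabla f(\hat w^t)\|$ on $\Omega_t$. By Jensen's and Young's inequalities,

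$$r_{t+1}\le r_t-c\lambda_tr_t^2+C\lambda_t^3\le(1-\lambda_t^2)r_t+C\lambda_t^3.$$

Multiplying by $t+t_0$ and summing gives $(t+t_0-1)r_t\le t_0r_0+C\sqrt{t+t_0}$.

For part 3, (9) gives $r_{t+1}\le(1-c\lambda_t)r_t+C\lambda_t^3$. Apply Lemma A.1 with $j=2$.

In parts 2 and 3, (7) and (8) transfer the bound from $\hat w^t$ to $w^t$. ∎

### B.4 Proof of Theorem 3.4

We first show that the iterates approach $z^*$, then that $\rho_t$ has order $\lambda_t$, and finally apply Theorem 3.2. Steps 1 and 2 each use a large threshold $K\ge1$. Until $K$ is fixed, the constants $c,C$ do not depend on it. The constant $\delta$ is chosen last, small enough for every estimate.

**Preliminaries.** Let $x=w-w^*$. Strong star-convexity implies

$$\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*),\qquad f(w)-f^*\ge\tfrac\mu2\|x\|^2.\tag{10}$$

The first inequality follows from Young's inequality. For the second, $r\mapsto(f(w^*+rx)-f^*)/r$ is nonnegative on $(0,1]$ and has derivative at least $\frac\mu2\|x\|^2$.

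Write $v=u_{n+1}$ and $W=\|z-z^*\|^2$, and define

$$S=\frac1n\sum_{i\le n}|u_i|+|v|,\qquad M=\max\{(u_1)_+,\dots,(u_n)_+,|v|\},\qquad Q=f(w)-f^*+S.$$

We have $\tilde\tau-f(w)=-\frac1n\sum_{i\le n}u_i-(1-\gamma_\tau)v$ and $-u_i=|u_i|-2(u_i)_+$. Therefore

$$\tilde\tau-f(w)\ge S-4M,\qquad|\tilde\tau-f(w)|\le S.\tag{11}$$

Smoothness gives $\|\Phi(w)-\Phi(w^*)\|\le C(\|x\|+\|x\|^2)$. Together with (4), this yields

$$\sqrt W\le C(S+\|x\|+\|x\|^2),\qquad c\rho\le S\le Q\le C(\sqrt W+W).\tag{12}$$

By (10) and (12), $W\le C(Q+Q^2)$. So $\bar Q:=\min\{Q,1\}$ satisfies

$$c\min\{W,1\}\le\bar Q\le C\sqrt W.\tag{13}$$

Finally, $\|a_i\|^2\le C(1+Q)$. So the index attaining $M$ satisfies

$$q_i\ge\frac{cM^2}{1+Q}.\tag{14}$$

**Step 1: approaching $z^*$.** For $i\le n$, star-convexity of $f_i$ says that $\langle a_i,z-z^*\rangle\ge u_i$. In MOTAPS$_+$ we have $\omega_iu_i\ge0$, so a data step satisfies $W^+\le W-q_i$.

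For a target step, put $\beta=\tilde\tau-f^*$. Since $\langle a_{n+1},z-z^*\rangle=v$,

$$W^+=W-q_{n+1}-2\nu\beta+\frac{\nu^2}m,\qquad\nu=s\big(f^*+\beta+(1-\gamma_\tau)v\big).$$

Here $q_{n+1}$ is a fixed positive multiple of $v^2$. We use $2|v\beta|\le\frac12\beta^2+2v^2$ and $\nu^2\le3s^2((f^*)^2+\beta^2+v^2)$. For small $\delta$ this gives

$$W^+-W\le-\tfrac12q_{n+1}-s\beta^2-2sf^*\beta+C\lambda^2.\tag{15}$$

By (11), $|\beta|\le Q$, so $-\beta^2-2f^*\beta\le\min\{(f^*)^2,\,2f^*Q\}$. Thus every step satisfies

$$W^+-W\le-\tfrac12q_i+C\lambda(\bar Q+\lambda).\tag{16}$$

Define $\psi_t=\big((\lambda_t+W_t)\exp(W_t)\big)^{40}$. Since $\lambda_{t+1}\le\lambda_t$ and the logarithm is concave, $\psi_{t+1}\le\psi_t\exp(\xi)$, where

$$\xi=\Gamma\,(W^+-W),\qquad\Gamma=40\Big(1+\frac1{\lambda+W}\Big).$$

Suppose $W\ge K\lambda$, and take $\delta\le1/K$. By (13),

$$\bar Q\ge cK\lambda,\qquad c\le\Gamma\bar Q\le C/\sqrt\lambda.$$

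There are two cases.

- *Case $M\le Q/8$.* By (11), $\beta\ge Q/2$. For large $K$, (15) shows that a target step has $W^+-W\le-c\lambda\bar Q$, and so $\xi\le-c\lambda$. Data steps have $\xi\le0$. Hence $\mathbb E_t\exp(\xi)\le1-c\lambda$.
- *Case $M>Q/8$.* By (16), every step has $\xi\le a:=C_1\lambda\Gamma\bar Q$ for a constant $C_1$. For small $\delta$ we have $c\lambda\le a\le C\sqrt\lambda\le p/6$. By (14), some index has $q_i\ge c\bar Q^2\ge cK\lambda\bar Q$. For large $K$, that index gives $\xi\le-6a/p$. Lemma A.2 yields $\mathbb E_t\exp(\xi)\le1-c\lambda$.

Fix such a $K$. If $W<K\lambda$, then (16) gives $W^+\le C\lambda$, so $\psi_{t+1}\le C\lambda^{40}$. In all cases,

$$\mathbb E_t\psi_{t+1}\le(1-c\lambda_t)\psi_t+C\lambda_t^{40}.$$

Let $B=W_0+\log(1/\lambda_0)$, and note that $B\ge\log2$ and $\psi_0\le\exp(80W_0)$. By Lemma A.1 with $j=39$, there is a time $t_1$ with $\Lambda_{t_1}\le CB$ such that $\mathbb EW_t^{40}\le C\lambda_t^{39}$ for all $t\ge t_1$.

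Call time $t$ *near* if $W_t\le\lambda_t^{3/4}$, and let $F_t$ be the event that it is not. Markov's inequality and (12) give

$$\mathbb P(F_t)\le C\lambda_t^9,\qquad\mathbb E[W_t^8+\rho_t^8]\le C\qquad(t\ge t_1).\tag{17}$$

**Step 2: the residual.** At a near time, for small $\delta$, we have $f(w)\le2f^*$ and $f^*/2\le\bar\alpha\le2f^*$. By (4), (12) and smoothness,

$$c\lambda\le\nu\le C\lambda,\qquad c\rho\le S\le C\rho,\qquad Q\le C\lambda^{3/8},\qquad\|\nabla f(w)\|\le L\lambda^{3/8}.\tag{18}$$

In particular $\rho\le C\lambda^{3/8}$.

Suppose $\rho\ge K\lambda$, for a new threshold $K$. We will use the inequality $\rho^+-\rho\le((\rho^+)^2-\rho^2)/(2\rho)$. Squaring the data-step bound in Lemma 2.2 and applying Young's inequality gives $(\rho^+)^2\le\rho^2-\frac12q_i+27\kappa^2\rho^4$. Hence

$$\rho^+-\rho\le-\frac{q_i}{4\rho}+C\lambda^{9/8}\qquad(i\le n).\tag{19}$$

With the first target-step bound on $\rho^+$, it follows that every step satisfies $\rho^+-\rho\le-q_i/(4\rho)+C_2\lambda$ for a constant $C_2$. Put $\theta=p/(6C_2)$ and $\xi=\theta(\rho^+-\rho)/\lambda$, so that $\xi\le p/6$. There are again two cases.

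- *Case $M>S/8$.* By (14) and (18), some index has $q_i\ge c\rho^2\ge cK\lambda\rho$. For large $K$, it gives $\xi\le-1$. Lemma A.2 applies with $a=p/6$.
- *Case $M\le S/8$.* Since $\hat z\in T_w$, we have $\hat\tau=f(w)+\langle\nabla f(w),\hat w-w\rangle$. By (11) and (18), for small $\delta$,
$$\tilde\tau-\hat\tau\ge S/2-L\lambda^{3/8}\rho\ge c\rho.$$
The last bound in Lemma 2.2 then gives $\rho^+-\rho\le-c\lambda+C\lambda/K$ for a target step. For large $K$, this step has $\xi\le-c_3$ for a constant $c_3\in(0,1]$. By (19), data steps have $\xi\le C\lambda^{1/8}\le pc_3/6$ for small $\delta$. Lemma A.2 applies with $a=pc_3/6$.

In both cases $\mathbb E_t\exp(\xi)\le1-c$. Fix $K$. If instead $\rho<K\lambda$, Lemma 2.2 gives $\rho^+\le C\lambda$.

Let $Y_t=\exp(\theta\rho_t/\lambda_t)$. At a near time $\rho^+\le1$, so replacing $1/\lambda_t$ by $1/\lambda_{t+1}$ in the exponent costs a factor of at most $\exp(\theta\delta)$. For small $\delta$ we conclude that

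$$\mathbb E_tY_{t+1}\le(1-c)Y_t+C\qquad\text{at near times}.\tag{20}$$

Let $t_2$ be the first time with $\Lambda_{t_2}\ge\Lambda_{t_1}+1$. Fix $t\ge t_2$ and put $j=\lceil\lambda_t^{-3/4}\rceil$. Slowness gives $\lambda_t\le\lambda_k\le2\lambda_t$ for $\max\{0,t-j\}\le k<t$. These $\lambda_k$ sum to at most $4\lambda_t^{1/4}<1$, so $t-j\ge t_1$.

Let $\mathcal E$ be the event that the times $t-j,\dots,t-1$ are all near. When $t-j$ is near, $Y_{t-j}\le\exp(C\lambda_t^{-5/8})$. Iterating (20) gives

$$\mathbb E[Y_t1_{\mathcal E}]\le\exp\big(-c\lambda_t^{-3/4}+C\lambda_t^{-5/8}\big)+C\le C.$$

By (17), $\mathbb P(\mathcal E^c)\le Cj\lambda_t^9\le C\lambda_t^8$. Since $\rho_t^4\le C\lambda_t^4Y_t$, the Cauchy–Schwarz inequality gives

$$\mathbb E\rho_t^4\le C\lambda_t^4+\big(\mathbb E\rho_t^8\cdot\mathbb P(\mathcal E^c)\big)^{1/2}\le C\lambda_t^4\qquad(t\ge t_2).\tag{21}$$

**Step 3: the rate.** Let $G_t=f(\hat w^t)-f^*$ and $t\ge t_2$. At near times, Theorem 3.2 with $H=2f^*$ and (10) give

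$$\mathbb E_tG_{t+1}\le(1-c\lambda_t)G_t+C(\rho_t^4/\lambda_t+\lambda_t^3).$$

We always have $G_t\le L(W_t+\rho_t^2)$. So (17) and Cauchy–Schwarz give $\mathbb E[G_{t+1}1_{F_t}]\le C\lambda_t^4$ and $\mathbb EG_{t_2}\le C$. Using (21),

$$\mathbb EG_{t+1}\le(1-c\lambda_t)\,\mathbb EG_t+C\lambda_t^3.$$

Lemma A.1 with $j=2$ now gives

$$\mathbb EG_t\le C\lambda_t^2\Big(1+\lambda_{t_2}^{-2}\exp\big(-c(\Lambda_t-\Lambda_{t_2})\big)\Big).$$

We have $\Lambda_{t_2}\le CB$. Since $\lambda_k/\lambda_{k+1}\le1+\delta\lambda_k$, we also have

$$\log(1/\lambda_{t_2})\le\log(1/\lambda_0)+\delta\Lambda_{t_2}\le CB.$$

Hence $\mathbb EG_t\le C\lambda_t^2$ as soon as $\Lambda_t\ge CB$, for a large enough $C$.

At near times, (10), (12), (18) and $\|x\|\le\|\hat w-w^*\|+\rho$ give $W_t\le C(G_t+\rho_t^2)$. By (17), $\mathbb E[W_t1_{F_t}]\le C\lambda_t^4$. Together with (21), this proves $\mathbb EW_t\le C\lambda_t^2$. ∎

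### B.5 Proof of Proposition 4.1

*Part 1.* Suppose that $\mathbb E\|w^t\|^2\le a^2/t^2$ for some $a>0$ and all $t\ge t_0$. Then $\sum_{t\ge t_0}\sqrt t\,\mathbb E\|w^t\|^2<\infty$, so almost surely $\|w^t\|\le t^{-1/4}$ for all large $t$. For large $t$ we therefore have $\|w^t\pm\mathbf e_1\|\ge\frac12$, and

$$\mu|\eta_t|\le2(\|w^t\|+\|w^{t+1}\|)\le\tfrac12.$$

The second coordinate of $w^t$ is $\frac12\prod_{k<t}(1-\mu\eta_k)$, and $\log(1-x)\ge-2|x|$ for $|x|\le\frac12$. So on the event that no factor vanishes, there is a finite random $Z$ such that for large $t$,

$$-\tfrac14\log t\ge\log\|w^t\|\ge-Z-8\sum_{k=t_0}^t\|w^k\|.$$

On this event, $\liminf_t\frac1{\log t}\sum_{k=t_0}^t\|w^k\|\ge\frac1{32}$. Since $\mathbb E\|w^k\|\le a/k$, Fatou's lemma gives $a\ge\pi/32$.

*Part 2.* Write $w=(a,x)$. We show by induction that $\|w\|\le\frac12$ and $|a|\le\frac12\|w\|^2$. By symmetry it suffices to consider a nonzero step on $f_1$. Then $R:=\|w-\mathbf e_1\|>1$ and

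$$w^+-\mathbf e_1=(1-\zeta)(w-\mathbf e_1),\qquad\zeta=\frac{R^2-1}{2R^2}.$$

By the induction hypothesis,

$$\zeta\le\zeta R\le\tfrac12(R^2-1)=\tfrac12\|w\|^2-a\le\|w\|^2.$$

Hence $\|w^+\|\ge\|w\|-\|w\|^2\ge|a|$. The step projects onto a half-space containing $0$, so $\|w^+\|\le\|w\|$.

Next, $\|w^+-\mathbf e_1\|=(R^2+1)/(2R)\ge1$, which gives $a^+\le\frac12\|w^+\|^2$. If $a\ge0$, then $a^+\ge0$. If $a<0$, then $R\ge1-a$ gives

$$1-a^+=\tfrac12(1-a)(1+R^{-2})\le\tfrac12\Big(1-a+\frac1{1-a}\Big)\le1+\tfrac12a^2,$$

so $a^+\ge-\frac12\|w^+\|^2$. This completes the induction.

The two invariants imply $\|w\|^2\le2x^2$, so $x^+=(1-\zeta)x\ge(1-2x^2)x>0$. For $x^2\le\frac14$ we have $(1-2x^2)^{-2}\le1+12x^2$. Thus $1/x^2$ starts at $4$ and grows by at most $12$ per step. ∎
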